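# Diverging local solutions in mixed logit estimation, with an application to binary choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for local solutions of simulated mixed logit problems assumes that these solutions stay bounded as the number $R$ of draws grows. We ask how far from the origin they actually lie, for a fixed population and independent draws. Consider binary choice with independent normal coefficients, $m$ parameters, and unseparated data with nonzero attribute differences. We prove that almost surely, for all large $R$, the simulated log-likelihood has at least $cR^{m-1}$ nondegenerate local maximizers with norm of order $R$, and that such maximizers escape to infinity in every direction. We then add a nondegeneracy condition, which holds for almost all data with at least two attributes and at least $2m$ individuals. Above any fixed, low enough likelihood level, the nearest escaping solution has norm of order $R^{1/3}$ in probability, with an almost sure lower envelope of order $(R/\ln\ln R)^{1/3}$. For solutions with log-likelihood bounded below, boundedness can thus be replaced by a growth condition of sharp order. We also give local results for multinomial models, in directions where the utility differences have a nonsingular covariance matrix.

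## 1. Introduction

Mixed logit models are usually estimated by replacing each choice probability with an average over $R$ random draws and maximizing the resulting simulated log-likelihood. This function is not concave, so numerical methods return local solutions. Bastin, Cirillo and Toint [3] proved that, for a fixed population, the limit points of such solutions are almost surely critical for the true log-likelihood. They require the solutions to remain in a compact set (Assumption A.6 of their 2003 report), and regard this as excluding pathological cases.

Related theory is also set on bounded domains. This is the case for the large-population analysis of Lee [9], and for the theorem of Mei, Bai and Montanari [11], which matches empirical and true critical points inside a given ball. Inferior local optima are known in mixed logit practice (Hole and Yoo [6]), and Chiou and Walker [4] showed by examples that a small number of draws can hide a lack of identification. Outside discrete choice, Auer, Herbster and Warmuth [2] constructed samples for which a sigmoidal loss has many local minimizers. Recently Wang, Díaz and Jiang [13] proved that the expected number of spurious local minimizers in robust phase retrieval grows polynomially with the sample size, and that one exists with probability bounded away from zero. Their minimizers are bounded and are created by kinks of the objective.

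Our first purpose is to decide whether local optimality, together with well-behaved data, ensures the boundedness assumed in [3]. It does not. For binary choice with independent normal coefficients and nonzero attribute differences, the usual condition for the ordinary logit estimator to exist implies that simulated local maximizers escape to infinity. This happens with probability one, in every direction, and for an analytic objective.

Our second purpose is to find where these maximizers begin. At norm $t$, only about $R/t$ draws give a logit probability that is not close to $0$ or $1$. They produce local fluctuations of size $(Rt)^{-1/2}$. On the same scale, the true log-likelihood varies by only $t^{-2}$ in its flattest directions. The two quantities are comparable when $t$ is of order $R^{1/3}$. Under a nondegeneracy condition, and above a fixed likelihood level, we turn this comparison into matching bounds. We also show that, for $R^{1/3}\ll t\le R$, the number of well-separated local maximizers with norm of order $t$ is of order $(t^3/R)^{(m-1)/2}$.

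The balance behind the exponent is that of the cube root asymptotics of Kim and Pollard [8]. The quantity $1/t$ acts as a bandwidth, as in the smoothed score of Horowitz [7], and the count resembles that of spurious modes of kernel estimates (Mammen, Marron and Fisher [10]). Here, however, the bandwidth is itself an optimization variable, and a maximum must be produced in that variable too. To our knowledge, the existence, number and distance of these maximizers have not been established before.

Section 2 introduces the model and its limit at infinity. Section 3 bounds the first-order critical points of large norm, and Section 4 constructs local maximizers. Section 5 applies these results to independent normal coefficients, and Section 6 concludes.

## 2. Mixed logit estimation and the problem at infinity

### 2.1. The model

The parameter is $\theta\in\mathbb R^m$ with $m\ge2$, and we set $n=m-1$. Individual $i\in\{1,\dots,I\}$ has chosen one alternative and rejected $J_i\ge1$ others. Given $\gamma\in\mathbb R^K$, the systematic utility of the chosen alternative minus that of the $j$-th rejected one is
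$$v_{ij}(\gamma,\theta)=\langle a_{ij}(\gamma),\theta\rangle .$$
With $v_i=(v_{ij})_j$, the conditional probability of the observed choice is
$$L_i(\gamma,\theta)=\Lambda(v_i(\gamma,\theta)),\qquad \Lambda(v)=\Big(1+\sum_je^{-v_j}\Big)^{-1}.$$
For a standard normal vector $\gamma$ and draws $\gamma_{ir}$, put
$$P_i(\theta)=E[L_i(\gamma,\theta)],\qquad SP_i^R(\theta)=\frac1R\sum_{r=1}^RL_i(\gamma_{ir},\theta).$$
The true and simulated log-likelihoods are
$$LL=\frac1I\sum_{i=1}^I\ln P_i,\qquad SLL^R=\frac1I\sum_{i=1}^I\ln SP_i^R .$$
The data are fixed, and two assumptions hold throughout.

**A.0** The draws $\gamma_{ir}$, $i\le I$, $r\ge1$, are independent standard normal vectors.

**A.1** Each map $a_{ij}:\mathbb R^K\to\mathbb R^m$ is affine and nowhere zero.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data and on the sets or reference directions fixed in a statement, but not on $R$, $t$ or a variable direction $u$. For instance, A.1 gives $c\le|a_{ij}(\gamma)|\le C(1+|\gamma|)$.

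A *direction* is a unit vector, and the direction of $\theta$ is $\theta/|\theta|$. A local maximizer is *nondegenerate* if the Hessian there is negative definite. We write
$$\psi_R=(R/\ln\ln R)^{1/3}.$$

### 2.2. The true problem at infinity

Call $x\in\mathbb R^m$ *regular* if each normal vector $v_i(\gamma,x)$ has a nonsingular covariance matrix. This requires $J_i\le K$. The regular vectors form an open cone.

Recall that $\Lambda(v)=P[v+\epsilon>0]$, where $\epsilon$ is a vector of differences of independent Gumbel variables and the inequality is componentwise. For regular $x$ and real $h$, define
$$\Psi(x,h)=\frac1I\sum_i\ln P[v_i(\gamma,x)+h\epsilon_i>0],$$
with $\epsilon_i$ independent of $\gamma$. Then $\Psi(x,h)=LL(x/h)$ for $h>0$.

Every derivative of $(x,b)\mapsto P[v_i(\gamma,x)+b>0]$ is bounded uniformly in $b$ and locally uniformly in $x$, as one sees by differentiating the normal density. Since $\epsilon_i$ has all its moments, $\Psi$ is smooth. Since $E[\epsilon_i]=0$, we have $\partial_h\Psi(x,0)=0$. We set
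$$P_i^\infty(x)=P[v_i(\gamma,x)>0],\qquad \ell(x)=\Psi(x,0),\qquad \kappa(x)=\partial_h^2\Psi(x,0).$$
The function $\ell$ is a probit log-likelihood, constant along rays. A regular direction $u$ is *critical* if $\nabla\ell(u)=0$.

In Section 3, $S$ is a compact set of regular directions. Some results need the following condition on it.

**A.2** At each critical direction $u\in S$, we have $\kappa(u)\ne0$, and the Hessian of $\ell$ on the unit sphere is nonsingular.

Under A.2, the critical directions in $S$ are contained in a nonempty finite set $S_0$ of directions. By compactness,
$$|\nabla\ell(u)|\ge c\,\mathrm{dist}(u,S_0),\qquad |\nabla\ell(u)|+|\kappa(u)|\ge c\qquad(u\in S).\tag{2.1}$$

## 3. First-order critical points of large norm

### 3.1. Local estimates

For a direction $u$ and $t\ge1$, let $T=\mathrm{Id}+(t-1)uu^T$, and let $B_u$ be the closed ball with centre $u$ and radius $1/2$. We work on the *cell*
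$$\mathcal C(u,t)=TB_u .$$
Writing $w=su+y$ with $y\perp u$, we have $Tw=tsu+y$. Points of the cell therefore have norm in $[t/2,2t]$ and direction within $1/t$ of $u$. For a smooth function $f$ of $\theta$, put
$$[f]=\sup_{B_u}\big(|\nabla(f\circ T)|+|\nabla^2(f\circ T)|\big),\qquad \|f\|=\frac{|f(tu)|}{t}+[f].$$
We add subscripts $u,t$ when needed. Finally, let
$$d(u,t)=\frac{|\nabla\ell(u)|}{t}+\frac1{t^2},\qquad \omega(u,t)=Rt\,d(u,t)^2=\frac Rt\Big(|\nabla\ell(u)|+\frac1t\Big)^2 .$$
The first lemma shows that $d$ measures the slope of the true problem on a cell.

**Lemma 3.1.** *For $u\in S$ and $t$ large enough, $[LL]\le Cd$. Under A.2, we also have $|\nabla(LL\circ T)|\ge cd$ throughout $B_u$.*

*Proof.* Let $g(y',h)=\Psi(u+y',h)$ for $y'\perp u$, and let $\zeta(w)=(y/s,1/s)$. Then $LL(Tw)=g(\zeta(w)/t)$. On $B_u$, the first two derivatives of $\zeta$ and the inverse of its Jacobian are bounded. At the point $\zeta(w)/t$, Taylor's formula gives
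$$\nabla_{y'}g=\nabla\ell(u)+O(1/t),\qquad \partial_hg=\frac{\kappa(u)}{ts}+O(1/t^2).$$
The upper bound follows from the chain rule.

For the lower bound it suffices to show that $|\nabla g|\ge ctd$. If $|\nabla\ell(u)|\ge C_1/t$, with $C_1$ a large constant, this follows from the first expansion. Otherwise (2.1) gives $|\kappa(u)|\ge c$ for large $t$, and it follows from the second. □

We next bound the effect of one draw. Write $e_{ij}=a_{ij}/|a_{ij}|$.

**Lemma 3.2.** *Let $u\in S$, $t\ge1$ and $k\ge1$. On $B_u$, the derivatives of order $k$ of $w\mapsto L_i(\gamma,Tw)$ are bounded by*
$$C_k\sum_j|a_{ij}|^k\exp(-ct|\langle e_{ij},u\rangle|).\tag{3.1}$$
*Moreover, for every $\delta>0$,*
$$E\big[|a_{ij}|^{2k}\exp(-|\langle e_{ij},u\rangle|/\delta)\big]\le k!\,C^k\delta .\tag{3.2}$$

*Proof.* Put $\Lambda_j=e^{-v_j}\Lambda$. Then $\partial_j\Lambda=\Lambda\Lambda_j\le e^{-|v_j|}$, and each derivative of $\Lambda\Lambda_j$ is $\Lambda\Lambda_j$ times a polynomial in the $\Lambda_l\in[0,1]$. The chain rule and the arithmetic-geometric mean inequality thus give the bound $C_k\sum_j|Ta_{ij}|^ke^{-|\langle a_{ij},Tw\rangle|}$.

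With $z=t|\langle e_{ij},u\rangle|$, we have
$$|Ta_{ij}|\le|a_{ij}|(1+z),\qquad |\langle a_{ij},Tw\rangle|\ge|a_{ij}|(z-1)_+/2 .$$
Since $|a_{ij}|\ge c$, this proves (3.1).

For (3.2), note that $|a_{ij}|^{2k}\le k!\,C^ke^{|\gamma|^2/4}$. On the shell $l\le|\gamma|<l+1$, we have $|\langle e_{ij},u\rangle|\ge c|v_{ij}(\gamma,u)|/(l+1)$. By regularity, the gradient of the affine function $v_{ij}(\cdot,u)$ has norm at least $c$. Integrating first along this gradient, we find that the shell contributes at most $k!\,C^k\delta\,(l+1)^Ke^{-l^2/4}$. Summing over $l\ge0$ gives (3.2). □

In particular,
$$[P_i]\le C/t,\qquad E\|L_i(\gamma,\cdot)\|^k\le k!\,C^k/t .\tag{3.3}$$

We use the following form of Bernstein's inequality. The martingale argument is due to Yurinskii [14].

**Lemma 3.3.** *Let $Z$ be a function of independent variables $\xi_1,\dots,\xi_N$. Suppose that replacing $\xi_r$ by $\xi_r'$ changes $Z$ by at most $H_r(\xi_r)+H_r(\xi_r')$, where $H_r\ge0$ and $E[H_r^k]\le k!\,A^k\eta$ for all $k\ge2$. Then, with an absolute constant $c$,*
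$$P[|Z-EZ|\ge x]\le2\exp\Big(-c\min\Big(\frac{x^2}{A^2N\eta},\frac xA\Big)\Big).$$

*Proof.* The increments $D_r$ of the Doob martingale of $Z$ satisfy $|D_r|\le H_r(\xi_r)+EH_r$. Their conditional absolute moments of order $k\ge2$ are therefore at most $k!\,(2A)^k\eta$. For $|z|\le1/(4A)$, the conditional expectation of $e^{zD_r}$ is then at most $\exp(8A^2z^2\eta)$. Multiply these bounds, apply Markov's inequality and optimize in $z$. □

Let $\Delta_i^R=SP_i^R-P_i$ denote the simulation error.

**Lemma 3.4.** *For $u\in S$, $t\ge1$ and $x>0$,*
$$P\Big[\max_i\max_{R'\le R}R'\|\Delta_i^{R'}\|\ge x\Big]\le C\exp\big(-c\min(x^2t/R,\,x)\big).$$

*Proof.* Consider the Hilbert norm defined by
$$\|f\|_*^2=f(tu)^2/t^2+\|\nabla(f\circ T)\|^2_{H^{m+1}(B_u)} .$$
Sobolev's embedding gives $\|f\|\le C\|f\|_*$. Hence, for independent $\gamma_r$ with a common law $Q$, Doob's inequality yields
$$E_Q\max_{R'\le R}\Big\|\sum_{r\le R'}\big(L_i(\gamma_r,\cdot)-E_QL_i\big)\Big\|^2\le CR\,E_Q\|L_i\|_*^2 .\tag{3.4}$$
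For the normal law, Lemma 3.2 gives $E\|L_i\|_*^2\le C/t$. Thus $Z=\max_{R'\le R}R'\|\Delta_i^{R'}\|$ has mean at most $C\sqrt{R/t}$.

By (3.3), Lemma 3.3 applies to $Z$ with $H_r=\|L_i(\gamma_{ir},\cdot)\|$, $A=C$ and $\eta=1/t$. This proves the claim for $x\ge2C\sqrt{R/t}$. For smaller $x$ it holds after enlarging the leading constant. □

It remains to linearize the logarithm. For any family $\Delta=(\Delta_i)$ of smooth functions, put
$$SLL_\Delta=\frac1I\sum_i\ln(P_i+\Delta_i),\qquad X_\Delta=\frac1I\sum_i\frac{\Delta_i}{P_i^\infty(u)},$$
$$\delta_0=\max_i|\Delta_i(tu)|,\qquad \delta_1=\max_i[\Delta_i].$$

**Lemma 3.5.** *If $u\in S$, $t$ is large enough and $\delta_0+\delta_1\le c$, then*
$$[SLL_\Delta-LL-X_\Delta]\le C(\delta_0+\delta_1)(\delta_1+1/t).$$

*Proof.* On the cell, $|\Delta_i|\le\delta_0+\delta_1$. Section 2.2 and (3.3) also give $|P_i-P_i^\infty(u)|\le C/t$ there. The function to be estimated is the average over $i$ of $\int_0^1\Delta_i\,g_{i,s}\,ds$, where
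$$g_{i,s}=(P_i+s\Delta_i)^{-1}-P_i^\infty(u)^{-1}.$$
We have $\sup|g_{i,s}|\le C(\delta_0+\delta_1+1/t)$ and $[g_{i,s}]\le C(\delta_1+1/t)$. The result follows from $[fg]\le[f]\sup|g|+[g]\sup|f|+2[f][g]$. □

### 3.2. Distance and number of critical points

Given $t_0$, let $\rho_R$ be the infimum of $|\theta|$ over the critical points of $SLL^R$ with $|\theta|\ge t_0$ and direction in $S$. An empty infimum is $+\infty$.

For a set $W$ of directions, let $N_R(t,W)$ be the largest number of critical points of $SLL^R$ with norms in $[t/2,2t]$ whose directions lie in $W$ and are pairwise at least $1/t$ apart. Define $N_R^+(t,W)$ in the same way for nondegenerate local maximizers.

**Theorem 3.1 (Exclusion of critical points).** *Assume that A.2 holds on $S$, and let $t_0$ be large enough. Then:*

*(i) $P[\rho_R\le t]\le C\exp(-cR/t^3)$ for $t\le R^{1/3}$;*

*(ii) almost surely, $\rho_R\ge c\psi_R$ for all large $R$;*

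*(iii) $E[N_R(t,S)]\le C(t^3/R)^{n/2}$ for $R^{1/3}\le t\le R$.*

*Proof.* Let $u\in S$ and $t\ge t_0$, and note that $td\le C$. Suppose that $\max_i\|\Delta_i\|\le\varepsilon d$. Then $\delta_0\le\varepsilon td$ and $\delta_1\le\varepsilon d$, so Lemma 3.5 gives $[SLL_\Delta-LL]\le C\varepsilon d$. For a small constant $\varepsilon$, Lemma 3.1 then excludes critical points of $SLL_\Delta$ in the cell. Applying Lemma 3.4 with $2R$ draws and $x=\varepsilon Rd$, we obtain
$$P\big[\text{some }SLL^{R'},\ R\le R'\le2R,\text{ has a critical point in }\mathcal C(u,t)\big]\le Ce^{-c\omega(u,t)}.\tag{3.5}$$

Let $\{u_\alpha\}$ be a maximal $1/(8t)$-separated subset of $S$. The cells $\mathcal C(u_\alpha,t)$ cover all points with direction in $S$ and norm in $[t,5t/4]$. At most $C(l+1)^{n-1}$ of the $u_\alpha$ have distance to $S_0$ in $[l/t,(l+1)/t)$. By (2.1),
$$\sum_\alpha e^{-c\omega(u_\alpha,t)}\le Ce^{-cR/t^3}\sum_{l\ge0}(l+1)^{n-1}e^{-cRl^2/t^3}\le Ce^{-cR/t^3}\big(1+(t^3/R)^{n/2}\big).\tag{3.6}$$

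Seven such shells cover the norms in $[t/2,2t]$, and a cell contains a bounded number of points with $1/t$-separated directions. This proves (iii) for $t\ge2t_0$. For smaller $t$, $N_R(t,S)$ is bounded by a constant.

For $t\le R^{1/3}$, summing (3.6) over the radii $(5/4)^lt_0\le t$ gives
$$P\Big[\min_{R\le R'\le2R}\rho_{R'}\le t\Big]\le Ce^{-cR/t^3},$$
which contains (i). Now take $R=2^k$ and $t=\varepsilon\psi_R$. For small $\varepsilon$ these bounds are summable in $k$, and the Borel–Cantelli lemma gives (ii). □

## 4. Local maximizers of large norm

### 4.1. A local maximizer in one cell

We now prove a converse of (3.5). The draws that matter in a regular direction $u$ lie near the faces
$$F_{ij}(u)=\{\gamma:\ v_{ij}(\gamma,u)=0,\ \ v_{ij'}(\gamma,u)>0\text{ for }j'\ne j\}.$$
Let $\mathcal A(u)\subset u^\perp$ be the set of all vectors $a_{ij}(\gamma)$ with $\gamma\in F_{ij}(u)$.

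**Definition 4.1.** *A regular direction $u$ is balanced if $\xi=0$ is the only vector $\xi\perp u$ such that $\langle a,\xi\rangle\ge0$ for all $a\in\mathcal A(u)$.*

Section 5 derives this property from the absence of separation in the data. Its role is to provide a configuration of draws that creates a maximum.

**Lemma 4.1.** *Let $u_*$ be balanced. There are finitely many $a_l\in\mathcal A(u_*)$, $b_l\in\mathbb R$ and $c_l>0$ such that*
$$F(w)=\sum_lc_l\,\Lambda(\langle b_lu_*+a_l,w\rangle)$$
*has the following property. Every $C^2$ function $f$ with $|\nabla(f-F)|+|\nabla^2(f-F)|\le7$ on the ball $|w-u_*|\le1/4$ has a nondegenerate local maximizer inside this ball.*

*Proof.* Here $\Lambda$ has a scalar argument, and $\Lambda''(b)=-\Lambda'(b)\tanh(b/2)$. For $z=bu_*+a$, the gradient and Hessian of $\Lambda(\langle z,\cdot\rangle)$ at $u_*$ form the pair
$$\Lambda'(b)\big(z,\,-\tanh(b/2)\,zz^T\big).$$
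We claim that the convex cone generated by these pairs, for $b\in\mathbb R$ and $a\in\mathcal A(u_*)$, contains some $(0,H)$ with $H$ negative definite.

Suppose not. The separation theorem then gives a nonzero pair $(\xi,M)$, with $M$ symmetric, whose inner product is nonnegative with the cone and nonpositive with all such $(0,H)$. Hence $M$ is positive semidefinite, and
$$\langle\xi,bu_*+a\rangle\ge\tanh(b/2)\,(bu_*+a)^TM(bu_*+a)\qquad\text{for all }b,a.$$
Letting $b\to+\infty$ gives $u_*^TMu_*=0$, so $Mu_*=0$. The right-hand side is now bounded in $b$, which forces $\xi\perp u_*$. Letting $b\to+\infty$ again gives $\langle\xi,a\rangle\ge a^TMa\ge0$. Since $u_*$ is balanced, $\xi=0$, and therefore $Ma=0$ on $\mathcal A(u_*)$. Balance also implies that $\mathcal A(u_*)$ spans $u_*^\perp$. Thus $M=0$, a contradiction.

We obtain $F$ with $\nabla F(u_*)=0$ and $\nabla^2F\preceq-\alpha\,\mathrm{Id}$ on a ball around $u_*$ of radius $r\le1/4$, for some $\alpha>0$. Scale the $c_l$ so that $\alpha r>7$. Then $f$ has a negative definite Hessian on this ball, and its gradient points strictly inward on the boundary. □

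With this $F$ and constants $A_1,A_2,A_3\ge1$, define
$$\tau=A_2\big(d(u,t)+(Rt)^{-1/2}\big),\qquad Y(\Delta)=\Big[\frac{X_\Delta}\tau-F\circ T^{-1}\Big]+\frac{\delta_1}{A_1\tau}+\frac{A_3\delta_0}{t\tau}.$$
Thus $Y$ measures how closely the simulation error imitates $\tau F$ on the cell.

**Lemma 4.2.** *Let $u_*$ be balanced. There are a neighbourhood $V$ of $u_*$ in the sphere and constants $A_1,A_2,A_3,t_0$ such that, for $u\in V$ and $t_0\le t\le R$:*

*(a) if $Y(\Delta)\le5$, then $SLL_\Delta$ has a nondegenerate local maximizer in $\mathcal C(u,t)$;*

*(b) $P[Y(\Delta^R)\le3]\ge c\,e^{-C\omega(u,t)}$.*

*Proof.* We choose, in this order, a small $\eta>0$, a compact neighbourhood $V$ of regular directions, and large $A_1$, $A_2$, $A_3$, $t_0$. Except in the change of measure that ends Step 2, the constants $C$ do not depend on $A_1,A_2,A_3$. Since $t\le R$, we have $t\tau\le CA_2$.

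*Step 1: draws that reproduce $F$.* Write $a_l=a_{i_lj_l}(\gamma_l)$ with $\gamma_l\in F_{i_lj_l}(u_*)$, and let
$$G_l=\{\gamma:\ |\gamma-\gamma_l|\le\eta,\ \ |t\,v_{i_lj_l}(\gamma,u)-b_l|\le\eta\}.$$
This is the intersection of a ball with a slab of width at least $c\eta/t$. For small $V$ and large $t_0$, the slab passes within $\eta/2$ of the centre. Hence $G_l$ has normal probability at least $c_\eta/t$.

For $\gamma\in G_l$, the vector
$$Ta_{i_lj_l}(\gamma)=a_{i_lj_l}(\gamma)+(t-1)\,v_{i_lj_l}(\gamma,u)\,u$$
is within $C(\eta+|u-u_*|+1/t)$ of $b_lu_*+a_l$. The other utility differences of individual $i_l$ are at least $ct$ on the cell. Their terms $e^{-v_{i_lj}}$, and the first two derivatives of these terms in $w$, are thus $O(t^2e^{-ct})$. Writing $\bar L_l=E[L_{i_l}(\gamma,\cdot)\mid\gamma\in G_l]$, we can therefore arrange that
$$\Big[\sum_lc_l\bar L_l-F\circ T^{-1}\Big]\le\frac14 .\tag{4.1}$$

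*Step 2: proof of (b).* Put $w_l=I\,P_{i_l}^\infty(u)\,c_l$. Let $Q$ be the following law for the $IR$ draws, which remain independent. For each $l$ with $i_l=i$, a draw of individual $i$ follows the normal law conditioned on $G_l$ with probability $\tau w_l$. Otherwise it is standard normal. This is well defined for large $t_0$, because $\tau\le CA_2/t$.

The mean error under $Q$ is
$$\bar\Delta_i=\tau\sum_{l:\,i_l=i}w_l(\bar L_l-P_i).$$
By (4.1), (3.1) and (3.3),
$$Y(\bar\Delta)\le\frac14+\frac Ct+\frac C{A_1}+\frac{CA_3}t\le1 .$$

The norm $\|L_i\|_*$ is bounded on each $G_l$, so $E_Q\|L_i\|_*^2\le C(1/t+\tau)$. Also $\tau\ge A_2(Rt)^{-1/2}\ge A_2/R$. Hence (3.4) gives
$$E_Q\big([\Delta_i^R-\bar\Delta_i]^2\big)\le\frac CR\Big(\frac1t+\tau\Big)\le\frac{C\tau^2}{A_2}.$$
The variance of $\Delta_i^R(tu)$ is at most $1/R$. Consequently,
$$E_Q\,Y(\Delta^R)\le1+CA_2^{-1/2}+CA_3t^{-1/2}\le\frac32 ,$$
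and the event $\mathcal E=\{Y(\Delta^R)\le3\}$ satisfies $Q[\mathcal E]\ge1/2$.

The density of one modified draw with respect to the normal law has mean $1$ and variance at most $C\tau^2t$. The Cauchy–Schwarz inequality therefore gives
$$\frac14\le Q[\mathcal E]^2\le P[\mathcal E]\,(1+C\tau^2t)^{IR}.$$
Since $R\tau^2t\le2A_2^2(\omega+1)$, this proves (b).

*Step 3: proof of (a).* If $Y(\Delta)\le5$, then
$$\delta_0+\delta_1\le5t\tau\Big(\frac1{A_3}+\frac{A_1}t\Big),\qquad \delta_1+\frac1t\le\frac{CA_1A_2}t .$$
For large $A_3$ and $t_0$, Lemma 3.5 applies and its error is at most $\tau$. For large $A_2$, the first part of Lemma 3.1 gives $[LL]\le\tau$. Hence $[SLL_\Delta/\tau-F\circ T^{-1}]\le7$. Since $B_u$ contains the ball $|w-u_*|\le1/4$, Lemma 4.1 applies to $(SLL_\Delta\circ T)/\tau$. □

With the constants now fixed, we record that
$$|Y(\Delta)-Y(\Delta')|\le\frac C\tau\max_i\|\Delta_i-\Delta_i'\| .\tag{4.2}$$

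### 4.2. Number and distance of local maximizers

**Theorem 4.1 (Many local maximizers).** *Let $u_*$ be balanced, and let $W$ be a neighbourhood of $u_*$ in the sphere. Suppose either that $t=R$, or that $u_*$ is critical and $R^{1/3}\le t\le R$. Then*
$$P\Big[N_R^+(t,W)\ge c\,(t^3/R)^{n/2}\Big]\ge1-C\exp\big(-c\,(t^3/R)^{1/2}\big).$$

*Proof.* Choose $\varrho_0\le1$ so that the cap of radius $2\varrho_0$ around $u_*$ lies in $V\cap W$. Put $\varrho=\varrho_0\sqrt{t/R}$, so that $\varrho t=\varrho_0(t^3/R)^{1/2}$. We may assume $\varrho t\ge t_0\ge1$, since otherwise the claim is trivial for large $C$.

Let $\{u_\alpha\}$ be a maximal $3/t$-separated subset of the cap of radius $\varrho$ around $u_*$. Its size is of order $(\varrho t)^n$. In both cases of the theorem, $\omega(u_\alpha,t)\le C$; in the second this follows from $|\nabla\ell(u_\alpha)|\le C\varrho$.

Let $Y_\alpha$ be the functional $Y$ of the cell $\mathcal C(u_\alpha,t)$, and put
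$$Z=\sum_\alpha\min\big(1,(4-Y_\alpha(\Delta^R))_+\big).$$
Lemma 4.2 gives $N_R^+(t,W)\ge Z$ and $EZ\ge c(\varrho t)^n$. It remains to show that $Z$ is concentrated.

Fix a unit vector $e$. Comparing volumes shows that, for $l\ge1$, at most $Cl(\varrho t)^{n-1}$ indices satisfy $|\langle e,u_\alpha\rangle|\le l/t$. Also $t|\langle e,u_\alpha\rangle|\ge|\langle e,u_*\rangle|/\varrho-1$, because $\varrho t\ge1$. Applying each fact to one half of the exponent gives
$$\sum_\alpha e^{-ct|\langle e,u_\alpha\rangle|}\le C(\varrho t)^{n-1}e^{-c|\langle e,u_*\rangle|/(2\varrho)} .\tag{4.3}$$

On every cell, $1/(R\tau)\le C\varrho$. By (4.2), replacing a draw $\gamma$ of individual $i$ by $\gamma'$ changes $Z$ by at most $H_i(\gamma)+H_i(\gamma')$, where
$$H_i(\gamma)=C\varrho\sum_\alpha\|L_i(\gamma,\cdot)\|_{u_\alpha,t}\le\frac{C(\varrho t)^n}{t}\Big(\varrho+\sum_j|a_{ij}|^2e^{-c|\langle e_{ij},u_*\rangle|/\varrho}\Big).$$
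The inequality uses (3.1) and (4.3). By (3.2), Lemma 3.3 applies with $A=C(\varrho t)^n/t$, $\eta=\varrho$ and $N=IR$. Therefore
$$P[Z\le EZ/2]\le2\exp\Big(-c\min\Big(\frac{t^2}{R\varrho},\,t\Big)\Big)\le2\exp\big(-c\,(t^3/R)^{1/2}\big).\qquad\square$$

Suppose that A.2 holds on $S$ and that $S$ has a balanced critical direction in its interior. Theorems 3.1(iii) and 4.1 then show that both $N_R(t,S)$ and $N_R^+(t,S)$ have order $(t^3/R)^{n/2}$ in probability, whenever $t\le R$ and $t/R^{1/3}\to\infty$. The iterated logarithm in Theorem 3.1(ii) is also necessary.

**Theorem 4.2.** *Let $u_*$ be a balanced critical direction. Almost surely, along an infinite sequence of values of $R$, there are nondegenerate local maximizers $\theta_R$ of $SLL^R$ with*
$$c\psi_R\le|\theta_R|\le C\psi_R,\qquad \theta_R/|\theta_R|\to u_* .$$

*Proof.* Split each individual's draws into consecutive blocks of sizes $n_k=k!$. Let $R_k=n_1+\dots+n_k$, so that $R_{k-1}\le2n_k/k$. Let $\Delta^{(k)}$ be the simulation error computed from the $k$-th block alone.

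For large $k$, put $t_k=D\psi_{n_k}$, where $D$ is a constant. Let $Y_k$, $\tau_k$ and the norms below refer to $u=u_*$, $t=t_k$ and $R=n_k$. Then $\omega=D^{-3}\ln\ln n_k$.

The events $\{Y_k(\Delta^{(k)})\le3\}$ are independent. For large $D$, Lemma 4.2(b) and the bound $\ln n_k\le k^2$ show that their probabilities are at least $c/k$. Almost surely, infinitely many of them occur. On the $k$-th event, $\max_i\|\Delta_i^{(k)}\|\le C\tau_k$.

We next check that the earlier draws are negligible. Since $n_k\tau_k^2t_k\ge1$, Lemma 3.4 gives, for each $\varepsilon>0$,
$$P\Big[R_{k-1}\max_i\|\Delta_i^{R_{k-1}}\|\ge\varepsilon n_k\tau_k\Big]\le C\exp\Big(-c\min\big(\varepsilon^2k,\ \varepsilon\sqrt{n_k/t_k}\big)\Big),$$
which is summable in $k$. Moreover,
$$\Delta^{R_k}-\Delta^{(k)}=\frac{R_{k-1}}{R_k}\big(\Delta^{R_{k-1}}-\Delta^{(k)}\big).$$
This difference thus has norm $o(\tau_k)$ almost surely, along the indices where the events occur. By (4.2), $Y_k(\Delta^{R_k})\le5$ infinitely often, and Lemma 4.2(a) concludes the proof. □

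## 5. Application to independent normal coefficients

### 5.1. Verification of the assumptions

We now take $p$ attributes, the first $K\ge1$ of which have random coefficients:
$$\beta_k=\mu_k+\sigma_k\gamma_k\quad(k\le K),\qquad \beta_k=\mu_k\quad(K<k\le p).$$
Thus $\theta=(\mu,\sigma)$ ranges over $\mathbb R^m$, with $m=p+K$. Let $x_{ij}\in\mathbb R^p$ be the attribute vector of the chosen alternative minus that of the $j$-th rejected one, so that $v_{ij}=\langle x_{ij},\beta\rangle$.

**A.3** We have $x_{ijk}\ne0$ for all $i,j$ and $k\le K$. No $\nu\ne0$ satisfies $\langle x_{ij},\nu\rangle\ge0$ for all $i,j$.

The first part implies A.1. The second says that the data are not separated, which is the classical condition for a finite and unique ordinary logit estimator (Albert and Anderson [1]). The model is *binary* if every $J_i=1$, and we then drop the index $j$.

**Lemma 5.1.** *Under A.3, every regular critical direction is balanced. In the binary model, every regular direction is balanced.*

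*Proof.* Let $u=(\mu,\sigma)$ be regular, and let $\xi=(\nu,\varsigma)\perp u$. Suppose that $f_{ij}(\gamma)=\langle a_{ij}(\gamma),\xi\rangle$ is nonnegative on $F_{ij}(u)$ for all $i,j$.

Differentiating the normal measure of a polyhedron with moving faces gives
$$\langle\nabla P_i^\infty(u),\xi\rangle=\sum_j\int_{F_{ij}(u)}f_{ij}\,\frac{\varphi_K}{|\nabla_\gamma v_{ij}(\cdot,u)|},$$
where $\varphi_K$ is the normal density and the integrals use surface measure. If $u$ is critical, each $f_{ij}$ must therefore vanish on its face, which is a nonempty open subset of a hyperplane. In the binary model the face is a whole hyperplane, so the nonnegative affine function $f_{ij}$ is constant on it.

In both cases, $f_{ij}=\alpha_{ij}v_{ij}(\cdot,u)+\alpha_{ij}'$ with $\alpha_{ij}'\ge0$. Comparing coefficients of $\gamma$ gives $\varsigma=\alpha_{ij}\sigma$. Since $\sigma\ne0$, all $\alpha_{ij}$ equal one number $\alpha$. The constant terms give $\langle x_{ij},\nu-\alpha\mu\rangle\ge0$, so $\nu=\alpha\mu$ by A.3. Hence $\xi=\alpha u$, and $\xi=0$. □

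For a multinomial model satisfying A.3, Theorems 4.1 and 4.2 thus apply at any regular critical direction.

From now on the model is binary. A direction is then regular exactly when $\sigma\ne0$. Put $s_i^2=\sum_{k\le K}\sigma_k^2x_{ik}^2$ and $z_i=\langle x_i,\mu\rangle/s_i$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Since the logistic law has variance $\pi^2/3$,
$$\ell=\frac1I\sum_i\ln\Phi(z_i),\qquad \kappa=-\frac{\pi^2}{3I}\sum_i\frac{z_i\,\varphi(z_i)}{s_i^2\,\Phi(z_i)} .\tag{5.1}$$

**Proposition 5.1.** *Let $p\ge2$ and $I\ge2m$. For Lebesgue almost all $(x_1,\dots,x_I)$, A.2 holds on every compact set of regular directions.*

*Proof.* Let $\mathcal X=\{x\in\mathbb R^p:x_k\ne0\text{ for }k\le K\}$. For $x\in\mathcal X$, write
$$f(x,u)=\ln\Phi(z),\qquad z=\langle x,\mu\rangle/s,\qquad s^2=\sum_k\lambda_kx_k^2,\qquad\lambda_k=\sigma_k^2 .$$
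Call a regular direction *special* if $\mu$ and $\sigma$ both vanish outside one index $k$.

*Step 1: special directions.* At a special direction, $z_i=\mathrm{sign}(x_{ik})\,\mu_k/|\sigma_k|$. The equation $\partial\ell/\partial\mu_k=0$ says that $\Phi(\mu_k/|\sigma_k|)$ is the proportion of positive $x_{ik}$. For $k'\ne k$, the equation $\partial\ell/\partial\mu_{k'}=0$ is then a linear equation in $(x_{ik'})_i$, with nonzero coefficients depending only on $(x_{ik})_i$. So almost all data have no special critical direction.

*Step 2: independence of derivatives.* Let $u$ be regular and not special. The derivative of $f$ along a vector $(\nu,\lambda')$, in the variables $(\mu,\lambda)$, is
$$\frac{\varphi(z)}{\Phi(z)}\,\frac{q(x)}{s^3},\qquad q(x)=\langle x,\nu\rangle s^2-\tfrac12\langle x,\mu\rangle\sum_k\lambda_k'x_k^2 .$$
Suppose that it is constant on a nonempty open set of $x$. By analyticity it is constant on a component of $\{s>0\}$.

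If $\sigma$ has at least two nonzero entries, $\{s>0\}$ is connected, and the constant is zero because $q$ is odd. If only $\sigma_k$ is nonzero, then $\mu_{k'}\ne0$ for some $k'\ne k$. Letting $x_{k'}\mu_{k'}\to+\infty$ again shows that the constant is zero. Hence $q\equiv0$.

If $\mu=0$, it follows that $\nu=0$. If $\mu\ne0$, the linear form $\langle x,\mu\rangle$ does not divide $s^2$, so it divides $\langle x,\nu\rangle$. Then $(\nu,\lambda')$ is a multiple of $(\mu,2\lambda)$, which corresponds to moving along the ray through $u$.

*Step 3: transversality.* Let $\mathcal M$ be an analytic manifold of dimension $e$, and let $g:\mathcal X\times\mathcal M\to\mathbb R^N$ be analytic, with $I\ge e+N$. Suppose that no function $\langle\xi,g(\cdot,u)\rangle$ with $\xi\ne0$ is constant on a nonempty open set. We claim that, for almost all data, $0$ is a regular value of $u\mapsto\sum_ig(x_i,u)$.

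Consider the triples $((x_i)_i,u,\xi)$ with $|\xi|=1$ and $\nabla_x\langle\xi,g(x_i,u)\rangle=0$ for all $i$. They form an analytic set whose fibres over $(u,\xi)$ have dimension at most $I(p-1)$. Its dimension is thus at most $I(p-1)+e+N-1<Ip$, and its projection on the data is a null set. For data outside this projection, the map $((x_i)_i,u)\mapsto\sum_ig(x_i,u)$ is a submersion at every $u$. The claim follows from the parametric transversality theorem [5], applied on the open set where this map is a submersion.

*Step 4: the Hessian.* First apply Step 3 to the non-special directions with $\mu=0$, and to $g=\nabla_\mu f$. Since $N=p>K-1=e$, almost all data have no critical direction there.

Next fix a nonempty support for $\sigma$. Let $\mathcal M$ consist of the non-special directions with this support and with $\mu\ne0$. In each of countably many charts, take $g$ to be the gradient of $f$ along $\mathcal M$. By Steps 2 and 3, for almost all data the Hessian of $\ell$ along $\mathcal M$ is nonsingular at its critical points.

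If $k\le K$ is outside the support, Step 2 also allows us to append $\partial f/\partial\lambda_k$ to $g$. Then $N>e$, so $\partial\ell/\partial\lambda_k\ne0$ at these critical points. The full Hessian on the sphere is block diagonal, with the Hessian along $\mathcal M$ and the numbers $2\,\partial\ell/\partial\lambda_k$ as its blocks. It is therefore nonsingular.

*Step 5: the coefficient $\kappa$.* For almost all data, the $x_i$ span $\mathbb R^p$, and the critical directions are countable and have $\mu\ne0$. At each of them, some $z_i$ is thus nonzero. Replacing $x_i$ by $r_ix_i$, with $r_i>0$, leaves $\ell$ unchanged and multiplies the $i$-th term of $\kappa$ in (5.1) by $r_i^{-2}$. For almost all $(r_i)$, therefore, $\kappa$ vanishes at no critical direction. Fubini's theorem completes the proof. □

### 5.2. Divergence and convergence for binary choice

We begin with two observations. First, $L_i(\cdot,\theta)$ is an average over $\epsilon_i$ of indicator functions of half-spaces. Half-spaces form a Glivenko–Cantelli class [12], so
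$$\sup_{\theta\in\mathbb R^m}|SP_i^R(\theta)-P_i(\theta)|\to0\quad\text{almost surely}.\tag{5.2}$$

Second, A.3 gives $\min_i\langle x_i,\mu\rangle\le-c|\mu|$. Hence $\ell(u)\to-\infty$ as $\sigma\to0$ on the sphere, and $\ell$ attains its maximum $\ell^*$ at a regular critical direction. For the same reason,
$$\min_iP_i(\theta)\to0\quad\text{as }|\theta|\to\infty\text{ and }|\sigma|/|\theta|\to0 .\tag{5.3}$$

**Theorem 5.1 (Divergence in every direction).** *Consider the binary model under A.3. Almost surely, the following hold.*

*(i) For all large $R$, $SLL^R$ has at least $cR^{m-1}$ nondegenerate local maximizers with norms in $[R/2,2R]$.*

*(ii) For every direction $u$, there are such maximizers $\theta_R$, defined for all large $R$, with $\theta_R/|\theta_R|\to u$. If $u$ is regular, then $SLL^R(\theta_R)\to\ell(u)$.*

*Proof.* By Lemma 5.1, every nonempty open subset of the sphere contains a balanced direction. Apply Theorem 4.1 with $t=R$ to each member of a countable basis of open sets. The failure probabilities $Ce^{-cR}$ are summable, so the Borel–Cantelli lemma gives (i). It also shows that each basic set contains the direction of such a maximizer for all large $R$, which gives the sequences in (ii). Their values converge by (5.2) and the continuity of $\Psi$. □

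In particular, when $p\ge2$, a ratio of mean coefficients, such as a value of time, can converge to any prescribed number along nondegenerate local maximizers. The attained log-likelihood can converge to any number in $(-\infty,\ell^*]$.

We now locate the nearest of these solutions. Given a level $\bar\ell$ and a radius $t_0$, let $\rho_R^{(1)}$ be the infimum of $|\theta|$ over the critical points of $SLL^R$ with $|\theta|\ge t_0$ and $SLL^R(\theta)\ge\bar\ell$. Define $\rho_R^{(2)}$ likewise for nondegenerate local maximizers.

**Theorem 5.2 (The cube root law).** *Consider the binary model under A.3, and assume A.2 on every compact set of regular directions. Fix $\bar\ell<\ell^*$ and a large enough $t_0$. Then*
$$\lim_{x\to\infty}\liminf_{R\to\infty}P\Big[x^{-1}R^{1/3}\le\rho_R^{(1)}\le\rho_R^{(2)}\le xR^{1/3}\Big]=1,$$
*and, almost surely,*
$$c\le\liminf_{R\to\infty}\frac{\rho_R^{(1)}}{\psi_R}\le\liminf_{R\to\infty}\frac{\rho_R^{(2)}}{\psi_R}\le C .$$

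*Proof.* If $SLL^R(\theta)\ge\bar\ell$, then $SP_i^R(\theta)\ge e^{I\bar\ell}$ for every $i$. By (5.2) and (5.3), there is a deterministic compact set $S$ of regular directions with the following property. Almost surely, for large $R$, every such $\theta$ with $|\theta|\ge t_0$ has its direction in $S$. The lower bounds now follow from Theorem 3.1(i) and (ii).

For the upper bounds, let $u_*$ maximize $\ell$. This direction is critical and balanced. Choose a compact neighbourhood $W$ of $u_*$, made of regular directions, on which $\ell>\bar\ell$. By (5.2), almost surely for large $R$, all points of large norm with direction in $W$ satisfy $SLL^R\ge\bar\ell$. It remains to apply Theorem 4.1 with $t=xR^{1/3}/2$, and Theorem 4.2. □

This gives a replacement for the compactness assumption of [3].

**Corollary 5.1 (Convergence under a growth condition).** *Under the assumptions of Theorem 5.2, the following holds almost surely. Let $\theta_R$ be critical points of $SLL^R$, for $R$ in any infinite set, such that*
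$$\inf_RSLL^R(\theta_R)>-\infty,\qquad|\theta_R|=o\big((R/\ln\ln R)^{1/3}\big).$$
*Then $(\theta_R)$ is bounded, and its limit points are critical points of $LL$. If $o$ is replaced by $O$, the statement is almost surely false, even for nondegenerate local maximizers.*

*Proof.* Apply Theorem 5.2 at every integer level $\bar\ell<\ell^*$. It gives $|\theta_R|<t_0$ for large $R$, where $t_0$ depends on the level. As in [3], the uniform law of large numbers gives $\nabla SLL^R\to\nabla LL$ uniformly on compact sets, so limit points are critical. The last assertion follows from Theorem 4.2 at a maximizer of $\ell$, and from (5.2). □

A small example shows that this divergence occurs for well-behaved true problems. Take $p=K=1$ and $(x_1,x_2,x_3)=(2,2,-1)$, and put $z=\mu/|\sigma|$. Then
$$3\ell=2\ln\Phi(z)+\ln\Phi(-z).$$
This has a negative second derivative in $z$, and its critical point $z_*>0$ satisfies $\Phi(z_*)=2/3$. There, (5.1) gives $\kappa=\pi^2z_*\varphi(z_*)/(4\sigma^2)>0$. So A.2 and A.3 hold.

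Since $\kappa>0$, we have $\sup LL>\ell^*=\limsup_{|\theta|\to\infty}LL(\theta)$. The true maximum is therefore attained and, by (5.2), the global maximizers of $SLL^R$ stay bounded. By Lemma 3.1 and (5.3), the critical points of $LL$ above any fixed level also form a bounded set. Nevertheless, almost surely, $SLL^R$ eventually has at least $cR$ nondegenerate local maximizers with norm of order $R$.

## 6. Conclusion

We have shown that local optimality does not keep simulated mixed logit estimates bounded. For binary choice under A.3, nondegenerate local maximizers almost surely escape in every direction, although the choice probabilities converge uniformly on the whole parameter space. Under the additional condition A.2, and above a fixed level below $\ell^*$, they begin at distance of order $R^{1/3}$. For solutions whose log-likelihood is bounded below, compactness can then be replaced by a growth condition of sharp order.

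Several questions remain open. Our upper bound on the count concerns solutions with separated directions, and we have not excluded nearer critical points whose log-likelihood tends to $-\infty$. The multinomial results are confined to regular directions. We have also not studied how often a given algorithm reaches these maximizers, how the threshold depends on a growing population, or how it changes with quasi-Monte Carlo draws.
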